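\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\ve{\varepsilon}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\ox{\bar{x}}
\def\h{\hfill$\triangle$\medskip}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf THE SMALLEST ENCLOSING BALL PROBLEM\\ UNDER A CHANGE OF THE BALL:\\
EXISTENCE, UNIQUENESS, AND THE SPACE $c_0$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We ask in which Banach spaces the shape of the
ball can be chosen so that every bounded set has exactly one smallest enclosing
ball. In $c_0$ and $C[0,1]$, existence and uniqueness can each be obtained by a
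suitable norm. We prove that no equivalent norm gives both, in these spaces or
in any separable space containing $c_0$. In contrast, every separable space that
is $1$-complemented in its bidual has an arbitrarily small renorming in which
every bounded set has a unique center and all minimizing sequences converge to
it. This settles the question for equivalent norms on separable Banach lattices.
For arbitrary separable spaces we obtain two characterizations. The space
contains no copy of $c_0$ if and only if, for a generic ball, symmetric or not,
every solvable problem with a convex constraint is well-posed. Some equivalent
norm makes all unconstrained enclosing ball problems and all Fermat--Torricelli
problems with bounded, countable, noncollinear data well-posed if and only if
some equivalent norm has the finite--infinite intersection property for balls of
bounded radii.

\medskip\noindent{\bf Key words.} smallest enclosing ball problem, Chebyshev
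center, well-posedness, renorming, Fermat--Torricelli problem}

\section{Introduction and Problem Formulation}

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $\B$. By a
\emph{dynamics} we mean a closed bounded convex set $F\subset X$ with
$0\in\operatorname{int}F$. Its Minkowski function is
\[
\rho_F(x)=\inf\{t\ge 0: x\in tF\}.
\]
The \emph{symmetric} dynamics, those with $F=-F$, are the unit balls of the
equivalent norms on $X$.

Given a nonempty bounded \emph{target} $Q\subset X$ and a nonempty closed convex
\emph{constraint} $\Omega\subset X$, the \emph{smallest enclosing ball problem}
asks for a set $x+rF\supset Q$ with $x\in\Omega$ and $r$ as small as possible.
Equivalently:
\begin{equation}\label{SEB}
\mbox{minimize } C_F(x;Q)=\sup_{q\in Q}\rho_F(q-x)\ \mbox{ subject to }x\in\Omega.
\end{equation}
Finitely many targets can be replaced by their union, and a target by its
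closure. The problem is \emph{unconstrained} if $\Omega=X$. When also $F=\B$, its
solutions are the Chebyshev centers of $Q$.

A minimization problem is \emph{well-posed} if it has a solution to which every
minimizing sequence converges in norm. The solution is then unique. For
(\ref{SEB}) it is also stable under changes of the target. Indeed, if $Q_m\to Q$
in the Hausdorff distance, then $C_F(\cdot;Q_m)\to C_F(\cdot;Q)$ uniformly, so
solutions for $Q_m$ form a minimizing sequence for $Q$.

\medskip
Mordukhovich, Nam and Villalobos \cite{mnv} studied this extension of
Sylvester's circle problem. They proved existence when $\Omega$ is compact or $X$
is reflexive, proved uniqueness for the Euclidean ball of $\R^n$, and showed that
another choice of $F$ can destroy uniqueness. The finite dimensional uniqueness
question is treated in \cite{gjr}. Since $F$ is a free parameter of the model,
their work leads to the following question: \emph{in which spaces can one $F$ be
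chosen that gives existence and uniqueness, or even well-posedness, for all
targets?}

Taken separately, the two requirements are classical; see the survey \cite{at}.
Garkavi \cite{gar} proved that all bounded sets have Chebyshev centers if $X$ is
$1$-complemented in $X^{**}$, that is, the range of a projection of norm one.
Centers also exist in $c_0$ and $C[0,1]$ with their usual norms. On the other
hand, every nonreflexive space has an equivalent norm in which existence fails
\cite{kon}. Garkavi also proved that every bounded set has at most one center
exactly when the norm is uniformly rotund in every direction, and every separable
space has such a norm by a theorem of Zizler \cite{ziz}. On a separable dual this
norm can be taken to be a dual norm, which gives existence and uniqueness there.
It need not give well-posedness: Example~\ref{lur} shows that this can fail on
$\ell_2$ even when the norm is also locally uniformly rotund. Uniform convexity
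does give well-posedness, and Amir \cite{amir} characterized it by the uniform
continuity of the center on bounded families of targets. However, uniformly
convex norms exist only on superreflexive spaces.

\medskip
We prove the following for a separable Banach space $X$. Containment of $c_0$ or
$\ell_\infty$ is always meant up to isomorphism.
\begin{itemize}
\item $X$ does not contain $c_0$ if and only if there is a dynamics for which
every solvable problem (\ref{SEB}) is well-posed. A generic dynamics then has
this property (Theorem~\ref{stable}).
\item If $X$ contains $c_0$, then for every symmetric dynamics some unconstrained
problem has either no solution or more than one (Theorem~\ref{obstruction}).
\item If the balls of $X$ have the intersection property of
Definition~\ref{bip}, in particular if $X$ is $1$-complemented in $X^{**}$, then
there are symmetric dynamics arbitrarily close to $\B$ for which all
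unconstrained problems are well-posed (Theorem~\ref{positive}).
\item This intersection property holds if and only if all unconstrained enclosing
ball problems and all Fermat--Torricelli problems with bounded countable data are
solvable in the given norm (Theorem~\ref{ft}).
\end{itemize}
Thus an equivalent norm making all unconstrained problems well-posed exists on
$\ell_1$, $L_1[0,1]$, the trace class, the James space and every separable
reflexive space. On $c_0$, $C[0,1]$ and the compact operators on $\ell_2$, no
equivalent norm gives even existence and uniqueness. For separable Banach
lattices, containing $c_0$ is the only obstruction.

Our renorming is a variant of that of Odell and Schlumprecht \cite{os}, who
averaged a norm over a dense set of translations in order to detect reflexivity,
$\ell_1$ and $c_0$ from the behavior of a sequence against itself. We use the
same idea to compare a sequence with a second, unrelated one, and we show that
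every minimizing sequence of a solvable problem (\ref{SEB}) has such a companion.
Section~2 contains this argument. Section~3 combines existence with uniqueness,
and Section~4 deals with the Fermat--Torricelli problem.

\section{Uniqueness and Well-Posedness}

The standing assumption of this section, except in Lemma~\ref{blocks}, is:

\emph{$X$ is a separable Banach space.}

\medskip
A \emph{$c_0$-sequence} is a sequence equivalent to the unit vector basis of
$c_0$. For a dynamics $F$ put
\[
\Delta_F(a,x)=\rho_F(a)^2+\rho_F(a+x)^2-2\rho_F(a+x/2)^2 .
\]
Since $\rho_F$ is convex and nonnegative,
\begin{equation}\label{defect}
\Delta_F(a,x)\ge \tfrac12\big(\rho_F(a+x)-\rho_F(a)\big)^2\ge 0.
\end{equation}

\begin{Definition}{\rm A dynamics $F$ is \emph{rotund modulo $c_0$} if, whenever
$(a_k)$ and $(x_n)$ are bounded sequences with
\begin{equation}\label{flat}
\lim_{n\to\infty}\limsup_{k\to\infty}\Delta_F(a_k,x_n)=0,
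\end{equation}
either $x_n\to0$ or some subsequence of $(x_n)$ is a $c_0$-sequence.}
\end{Definition}

Fix a sequence $(c_j)$ dense in $3\B$, let $p_j=2^{-j}/36$, and define
\begin{equation}\label{E}
\varphi(x)=\|x\|^2+\sum_{j=1}^\infty p_j\big(\|x+c_j\|^2+\|x-c_j\|^2\big),
\qquad E=\{x:\varphi(x)\le1\}.
\end{equation}
The function $\varphi$ is convex, even, and Lipschitz on bounded sets, and
$\varphi(0)\le1/2$. Hence $E$ is a symmetric dynamics contained in $\B$. The last
step of the next proof is the argument by which Maurey and Rosenthal detect $c_0$
through types; see \cite{os}.

\begin{Proposition}\label{rotund} The dynamics $E$ is rotund modulo $c_0$.
\end{Proposition}
{\bf Proof: } One has $\varphi=1$ wherever $\rho_E=1$, and
$\|y-y/\rho_E(y)\|\le|\rho_E(y)-1|$ for $y\neq0$. So on each bounded set there is
a constant $L$ with
\begin{equation}\label{level}
|\varphi(y)-1|\le L\,|\rho_E(y)-1|.
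\end{equation}
Suppose that (\ref{flat}) holds for $E$ and that $x_n\not\to0$. Passing to a
subsequence, assume $\inf_n\|x_n\|>0$. By separability and a diagonal argument,
we may also pass to a subsequence of $(a_k)$ such that
\[
\sigma(x)=\lim_k\|a_k+x\|\quad\mbox{and}\quad\tau(x)=\lim_k\rho_E(a_k+x)
\]
exist for every $x\in X$. From (\ref{defect}) and (\ref{flat}) we get
$\tau(x_n)\to\tau(0)$, and then $\tau(x_n/2)\to\tau(0)$. If $\tau(0)=0$, then
$\tau=\rho_E$ and $x_n\to0$, which is excluded. After multiplying both sequences
by a positive constant, we may therefore assume $\tau(0)=1$. Then
$\sigma(0)\le1$, and (\ref{level}) gives
\[
\lim_n\limsup_k\big[\varphi(a_k)+\varphi(a_k+x_n)-2\varphi(a_k+x_n/2)\big]=0 .
\]
The bracket is a sum of nonnegative terms, one of which is
$p_j\Delta_{\B}(a_k+c_j,x_n)$. By (\ref{defect}), it follows that
$\sigma(c_j+x_n)\to\sigma(c_j)$ for each $j$. As $\sigma$ is $1$-Lipschitz,
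\begin{equation}\label{invisible}
\sigma(c+x_n)\to\sigma(c)\quad\mbox{for every }c\in3\B .
\end{equation}

We choose $n_1<n_2<\cdots$ so that
\[
\sigma\Big(\sum_{i\in S}x_{n_i}\Big)\le 2-2^{-m}\quad\mbox{for all }
S\subset\{1,\ldots,m\}.
\]
This holds for $m=0$. If it holds for $m$, then each of these finitely many sums
$c$ satisfies $\|c\|\le\sigma(c)+\sigma(0)\le3$, and (\ref{invisible}) provides
$n_{m+1}$. All sums over finite sets $S$ thus lie in $3\B$, so
$\sum_i|f(x_{n_i})|<\infty$ for every $f\in X^*$. By the theorem of Bessaga and
Pe\l czy\'nski \cite{bp}, a sequence with this property that is bounded away from
$0$ has a subsequence which is a $c_0$-sequence. \h

We give the set of all dynamics the metric
\[
d(F,G)=\sup_{x\in\B}|\rho_F(x)^2-\rho_G(x)^2|.
\]
It is a Baire space, because the functions $\rho_F$ form an open subset of the
complete space of nonnegative continuous sublinear functions. The same is true of
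the set of symmetric dynamics. We say that a property holds for a \emph{generic}
dynamics if it holds on a dense $G_\delta$ subset of each of these two spaces.
The next proof follows the method of Fabian, Zaj\'{\i}\v cek and Zizler
\cite{fzz}.

\begin{Proposition}\label{generic} A generic dynamics is rotund modulo $c_0$. So
is every dynamics $G$ with $\rho_G^2=\rho_F^2+\delta\rho_E^2$, where $F$ is a
dynamics and $\delta>0$.
\end{Proposition}
{\bf Proof: } Let $\mathcal O_m$ consist of those $G$ for which there are a
dynamics $F$ and $\delta>0$ with
\[
\sup_{x\in\B}|\rho_G(x)^2-\rho_F(x)^2-\delta\rho_E(x)^2|<\delta/m .
\]
This set is open. For any $F$ and $\delta>0$, the function
$(\rho_F^2+\delta\rho_E^2)^{1/2}$ is the Minkowski function of a dynamics. That
dynamics belongs to every $\mathcal O_m$, is symmetric if $F$ is, and tends to
$F$ as $\delta\to0$. So $\bigcap_m\mathcal O_m$ meets each of the two spaces in a
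dense $G_\delta$ set.

Let $G\in\bigcap_m\mathcal O_m$, and suppose that (\ref{flat}) holds for $G$,
with $\|a_k\|+\|x_n\|\le R$ for all $k,n$. For each $m$, the corresponding $F$
and $\delta$ and the inequality $\Delta_F\ge0$ give
\[
\Delta_E(a_k,x_n)\le\delta^{-1}\Delta_G(a_k,x_n)+4R^2/m .
\]
Letting $k$, then $n$, then $m$ tend to infinity, we obtain (\ref{flat}) for $E$.
Now apply Proposition~\ref{rotund}. \h

The link with the enclosing ball problem is the following. The target is only
bounded, so it may have no farthest points at all.

\begin{Proposition}\label{minimizing} Let $F$ be rotund modulo $c_0$, let $\ox$
solve (\ref{SEB}), and let $(x_n)\subset\Omega$ be a minimizing sequence. Then
either $x_n\to\ox$ or some subsequence of $(\ox-x_n)$ is a $c_0$-sequence. In
particular, $\ox$ is the only solution.
\end{Proposition}
{\bf Proof: } Put $r=C_F(\ox;Q)$ and $h_n=\ox-x_n$. The sequence $(h_n)$ is
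bounded because $F$ is bounded. If $h_n\not\to0$, pass to a subsequence such that
\[
\inf_n\|h_n\|>0\quad\mbox{and}\quad\sum_{n=1}^\infty\big(C_F(x_n;Q)^2-r^2\big)\le1 .
\]
The point $z_k=\frac12\ox+\frac1{2k}\sum_{n\le k}x_n$ belongs to $\Omega$. Hence
there is $q_k\in Q$ with $\rho_F(q_k-z_k)^2\ge r^2-1/k$. Let $a_k=q_k-\ox$. Then
$\rho_F(a_k)\le r$ and $\rho_F(a_k+h_n)\le C_F(x_n;Q)$. By the convexity of
$\rho_F^2$,
\[
\sum_{n=1}^k\rho_F(a_k+h_n/2)^2\ge k\,\rho_F(q_k-z_k)^2\ge kr^2-1 .
\]
Consequently,
\[
\sum_{n=1}^k\Delta_F(a_k,h_n)\le kr^2+(kr^2+1)-2(kr^2-1)=3 .
\]
Choose a subsequence of $(a_k)$ along which $d_n=\lim_k\Delta_F(a_k,h_n)$ exists
for every $n$. All terms are nonnegative, so $\sum_nd_n\le3$ and $d_n\to0$. This
is (\ref{flat}), and therefore some subsequence of $(h_n)$ is a $c_0$-sequence.

A second solution would give a constant minimizing sequence, for which neither
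alternative is possible. \h

For the negative results we need a form of James's blocking argument for $c_0$
\cite{j1}.

\begin{Lemma}\label{blocks} Let $X$ be any Banach space containing $c_0$, and let
$F$ be a dynamics. Then there are a $c_0$-sequence $(y_j)$, vectors $u_k$ with
$\rho_F(u_k)\to1$, and nonnegative numbers $\ve_m\to0$ such that
\begin{equation}\label{box}
\rho_F\Big(\pm u_k+\sum_{j\ge m}t_jy_j\Big)\le
\begin{cases}1&\mbox{if }m\ge k,\\ 1+\ve_m&\mbox{if }m<k,\end{cases}
\end{equation}
for every finitely supported sequence $(t_j)$ in $[-1,1]$.
\end{Lemma}
{\bf Proof: } Let $(e_n)$ be a $c_0$-sequence. Let $K_m$ be the set of finite
sums $\sum_{n\ge m}t_ne_n$ with $|t_n|\le1$, and put
$\lambda_m=\sup_{K_m}\rho_F$. These numbers are finite and nonincreasing, and
their limit is positive. After rescaling $(e_n)$, the limit is $1$. Put
$\ve_m=\lambda_m-1$.

Choose $w_1,w_2,\ldots\in K_1$ with successive disjoint supports and
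$\rho_F(w_i)>1-2^{-i}$. Then $w_i\in K_i$, so $\rho_F(w_i)\to1$. Being a
seminormalized block sequence of $(e_n)$, the sequence $(w_i)$ is a
$c_0$-sequence. Set
\[
u_k=w_{2k-1}/\lambda_k,\qquad y_j=w_{2j}/\lambda_1 .
\]
Since $1\le\lambda_k\le\lambda_1$, the vector in (\ref{box}) lies in
$\lambda_k^{-1}K_k$ if $m\ge k$, and in $K_m$ if $m<k$. \h

\begin{Theorem}\label{stable} For a separable Banach space $X$ the following are
equivalent:\\[1ex]
{\bf (i)} $X$ does not contain $c_0$.\\[1ex]
{\bf (ii)} There is a dynamics $F$ such that, for every bounded target and every
closed convex constraint, problem (\ref{SEB}) is well-posed whenever it has a
solution.\\[1ex]
{\bf (iii)} A generic dynamics has the property in {\bf (ii)}.
\end{Theorem}
{\bf Proof: } Propositions~\ref{generic} and~\ref{minimizing} show that (i)
implies (iii), and (iii) clearly implies (ii).

Suppose that $X$ contains $c_0$, and let $F$ be any dynamics. Take $u_k$ and
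$y_j$ from Lemma~\ref{blocks}. By the Hahn--Banach theorem there are $f_k\in X^*$
with $f_k\le\rho_F$ and $f_k(u_k)=\rho_F(u_k)$. They form a bounded sequence; let
$f$ be a weak$^*$ cluster point. Define
\[
Q=\{u_k:k\ge1\},\qquad\Omega=\{x:f(x)\le0\}.
\]
For $x\in\Omega$,
\[
C_F(x;Q)\ge\limsup_k f_k(u_k-x)\ge1-f(x)\ge1 .
\]
By (\ref{box}), $C_F(0;Q)\le1$ and $C_F(\pm y_m;Q)\le1+\ve_m$. Thus $0$ is a
solution. Choosing for each $m$ a sign with $\pm y_m\in\Omega$, we get a
minimizing sequence that stays away from $0$. So (ii) fails. \h

\begin{Corollary}\label{reflexive} A separable Banach space is reflexive if and
only if it has a dynamics for which (\ref{SEB}) is well-posed for every bounded
target and every closed convex constraint. A generic dynamics then has this
property.
\end{Corollary}
{\bf Proof: } A reflexive space does not contain $c_0$, and in such a space
(\ref{SEB}) is always solvable by weak compactness \cite[Theorem~2.4]{mnv}. So
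Theorem~\ref{stable} applies.

Conversely, let $0\ne f\in X^*$, and let $\ox$ solve (\ref{SEB}) for $Q=\{0\}$
and $\Omega=\{x:f(x)\le-1\}$. Put $r=\rho_F(-\ox)>0$. If $v\in F$ and $f(v)>0$,
then $-v/f(v)\in\Omega$, whence $f(v)\le1/r\le f(-\ox/r)$. Thus every functional
attains its supremum on $F$. By James's theorem \cite{j2}, $F$ is weakly compact,
and so $X$ is reflexive. \h

The next two examples show that the familiar rotundity conditions cannot replace
ours, and that separability is needed.

\begin{Example}\label{lur}{\rm On $\ell_2$, with unit vectors $e_k$, let
$p(x)=\max\{\|x\|_\infty,\frac12\|x\|_2\}$, and let $R_m$ replace the first $m$
coordinates by zeros. Define
\[
\rho_F(x)^2=\sum_{m\ge0}2^{-m-1}p(R_mx)^2+\sum_{m\ge1}2^{-m}x(m)^2 .
\]
This is a standard construction of a norm that is both locally uniformly rotund
and uniformly rotund in every direction. One has $\rho_F(e_k)=1$. Let
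$\theta_k=(1+4^{-k})^{-1/2}$ and $Q=\{\pm\theta_ke_{2k}:k\ge1\}$. The
unconstrained problem has the solution $0$ and the optimal value $1$. However,
\[
\rho_F\big(\pm\theta_ke_{2k}-\tfrac12e_{2n+1}\big)^2\le
\theta_k^2+4^{-k}\theta_k^2+4^{-n}=1+4^{-n},
\]
so $(\frac12e_{2n+1})$ is a minimizing sequence that does not converge.}
\end{Example}

\begin{Example}{\rm Kutzarova and Troyanski \cite{kt} constructed a nonseparable
reflexive space on which no equivalent norm is uniformly rotund in every
direction. By Garkavi's criterion, for each symmetric dynamics in that space some
unconstrained problem has more than one solution. Hence (i) does not imply (iii)
in Theorem~\ref{stable} without separability.}
\end{Example}

\begin{Remark}{\rm Odell and Schlumprecht ask (Remark~1 after Corollary~2.6 in
the arXiv version of \cite{os}) whether every separable space has an equivalent
norm $\rho$ such that
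\[
\lim_n\lim_k\rho(x_n\pm x_k)=\lim_n\rho(x_n)>0
\]
forces some subsequence of $(x_n)$ to be a $c_0$-sequence. The norm $\rho_E$ has
this property. Indeed, the inequality
$\rho_E(a)\le\frac23\rho_E(a+x/2)+\frac13\rho_E(a-x)$ shows that the hypothesis
implies (\ref{flat}) with $a_k=x_k$.}
\end{Remark}

\section{Existence Together with Uniqueness}

The standing assumptions of this section are:

\emph{$X$ is a Banach space, the dynamics is symmetric, and problem (\ref{SEB})
is unconstrained.}

\medskip
We begin with the obstruction. The idea is that unique centers allow one to
assign a sum to every series $\sum_jt_jy_j$ with bounded coefficients, and that
this sum is necessarily linear in the coefficients.

\begin{Theorem}\label{obstruction} Let $F$ be a symmetric dynamics in a Banach
space $X$, and suppose that the unconstrained problem (\ref{SEB}) has exactly one
solution for every bounded target. If $X$ contains $c_0$, then $X$ contains
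$\ell_\infty$. In particular, if $X$ is separable, it does not contain $c_0$.
\end{Theorem}
{\bf Proof: } Write $|x|=\rho_F(x)$, and take $u_k$, $y_j$, $\ve_m$ from
Lemma~\ref{blocks}. Let $V$ be the set of all sequences $(z_k)$ in $X$ for which
there is $\delta>0$ with
\[
\limsup_k|u_k+\delta z_k|\le1\quad\mbox{and}\quad\limsup_k|u_k-\delta z_k|\le1 .
\]
By convexity, $\delta$ may be decreased, and if $\delta$ works for two sequences,
then $\delta/2$ works for their sum. Hence $V$ is a linear space. Since
$|u_k|\to1$, it contains every sequence that is eventually zero.

\smallskip
\emph{Uniqueness implies that $V$ contains no nonzero constant sequence.}
Otherwise there is $z\ne0$ with $\limsup_k|u_k\pm z|\le1$. The numbers
\[
\alpha_k=1/\max\{1,|u_k+z|,|u_k-z|\}
\]
tend to $1$, and $\alpha=\inf_k\alpha_k$ is positive. For the target
$\{\pm\alpha_ku_k:k\ge1\}$, the optimal value is at least
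$\sup_k\alpha_k|u_k|\ge1$. Since $|\alpha_ku_k\pm\alpha_kz|\le1$, convexity gives
$|\pm\alpha_ku_k-\beta z|\le1$ for all $k$ and all $\beta\in[-\alpha,\alpha]$.
All the points $\beta z$ are then solutions, a contradiction.

\smallskip
\emph{Existence provides a sum for each series.} For $t\in\ell_\infty$ let
$s_k(t)=\sum_{j\le k}t_jy_j$. Suppose that $\|t\|_\infty\le1$, and consider the
bounded target
\[
Q_t=\{s_k(t)\pm u_k:k\ge1\}.
\]
A ball containing both points $s_k(t)\pm u_k$ has radius at least $|u_k|$, so the
optimal value is at least $1$. If $k\le m$, then $s_k(t)-s_m(t)$ involves only
those $y_j$ with $j>k$. If $k>m$, it involves only those with $j>m$. The two
cases of (\ref{box}) therefore give
\[
C_F(s_m(t);Q_t)\le1+\ve_m .
\]
Thus the optimal value equals $1$, and the solution $x_t$ satisfies
\[
|s_k(t)-x_t\pm u_k|\le1\quad\mbox{for all }k .
\]
It follows that $(s_k(t)-x_t)_k\in V$. Taking $k=1$, we also get
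$|x_t|\le1+|y_1|$.

\smallskip
By these two steps and scaling, for each $t\in\ell_\infty$ there is exactly one
point $Tt\in X$ such that $(s_k(t)-Tt)_k\in V$. Since $V$ is a linear space,
$T:\ell_\infty\to X$ is linear. It is bounded by the estimate for $x_t$, and it
sends the $j$th unit vector to $y_j$.

Rosenthal's theorem \cite{ros} states that a bounded operator on $\ell_\infty$
whose values at the unit vectors are bounded away from $0$ is an isomorphism on
$\ell_\infty(M)$ for some infinite set $M$. Hence $X$ contains $\ell_\infty$. \h

By Propositions~\ref{generic} and~\ref{minimizing}, uniqueness is generic in
every separable space. So in a separable space containing $c_0$, the equivalent
norms in which all bounded sets have centers form a meager set. The usual norms
of $c_0$ and $C[0,1]$ are exceptional in this sense.

For the positive result we use the finite--infinite intersection property of
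\cite{lin,gk}, restricted to balls of bounded radii.

\begin{Definition}\label{bip}{\rm A norm has the \emph{bounded intersection
property} if every family of closed balls with uniformly bounded radii, any
finitely many of which have a common point, has a common point.}
\end{Definition}

This holds if $X$ is $1$-complemented in $X^{**}$. The corresponding balls of
$X^{**}$ have a common point by weak$^*$ compactness, and its projection lies in
all the given balls. In particular, it holds in dual spaces and in $L_1[0,1]$. We
need the following reformulation.

\begin{Lemma}\label{dominate} The norm of $X$ has the bounded intersection
property if and only if, for every bounded family $(x_i)_{i\in I}$, every
ultrafilter $\mathcal U$ on $I$, and every bounded set $D\subset X$, there is
$x\in X$ with
\begin{equation}\label{dom}
\|x-d\|\le\lim_{\mathcal U}\|x_i-d\|\quad\mbox{for all }d\in D .
\end{equation}
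In that case every bounded set has a Chebyshev center.
\end{Lemma}
{\bf Proof: } To obtain (\ref{dom}), apply the intersection property to the balls
with centers $d\in D$ and radii $\lim_{\mathcal U}\|x_i-d\|+\ve$, where
$0<\ve\le1$.

Conversely, consider a family of balls as in Definition~\ref{bip}. Their union is
bounded, since they meet pairwise. Let $I$ be the set of nonempty finite
subfamilies, and let $x_i$ be a common point of the subfamily $i$. Take an
ultrafilter $\mathcal U$ containing all the sets $\{i:i\supset i_0\}$, and let
$D$ be the set of centers. A point satisfying (\ref{dom}) lies in every ball of
the family.

For the last assertion, apply (\ref{dom}) to a minimizing sequence, a free
ultrafilter, and $D=Q$. \h

\begin{Theorem}\label{positive} Let $X$ be a separable Banach space whose norm
has the bounded intersection property, and let $0<\ve<1$. Then there is a
symmetric dynamics $G$ with $(1-\ve)\B\subset G\subset\B$ for which the
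unconstrained problem (\ref{SEB}) is well-posed for every bounded target.
Moreover, $\rho_G$ has the bounded intersection property, $G$ is rotund modulo
$c_0$, and $X$ does not contain $c_0$.
\end{Theorem}
{\bf Proof: } With $E$ from (\ref{E}), define $G$ by
$\rho_G^2=\|\cdot\|^2+\delta\rho_E^2$, where $\delta>0$ is small enough for the
stated inclusions. By Proposition~\ref{generic}, $G$ is rotund modulo $c_0$.

Let $(x_i)$, $\mathcal U$ and $D$ be as in Lemma~\ref{dominate}. Fix
$M>\sup\{\rho_E(x_i-d):i\in I,\ d\in D\}$, and choose $x$ satisfying (\ref{dom})
on the larger set $D+3M\B$. Let $d\in D$ and
$\lim_{\mathcal U}\rho_E(x_i-d)<t\le M$. For every $y\in X$,
\[
t^2\varphi\Big(\frac{y-d}{t}\Big)=\|y-d\|^2+\sum_{j=1}^\infty
p_j\big(\|y-d+tc_j\|^2+\|y-d-tc_j\|^2\big).
\]
The series converges uniformly for $y$ in a bounded set, and the points $d$ and
$d\pm tc_j$ lie in $D+3M\B$. Therefore
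\[
\varphi\Big(\frac{x-d}{t}\Big)\le\lim_{\mathcal U}\varphi\Big(\frac{x_i-d}{t}\Big)\le1,
\]
that is, $\rho_E(x-d)\le t$. So the same point $x$ satisfies (\ref{dom}) on $D$
for both $\|\cdot\|$ and $\rho_E$, and hence for $\rho_G$.

By Lemma~\ref{dominate}, $\rho_G$ has the bounded intersection property, and
every unconstrained problem for $G$ has a solution. The solution is unique by
Proposition~\ref{minimizing}. Theorem~\ref{obstruction} now shows that $X$ does
not contain $c_0$. A second application of Proposition~\ref{minimizing} gives
well-posedness. \h

\begin{Corollary}\label{lattice} Let $X$ be isomorphic to a separable Banach
lattice; for instance, let $X$ have an unconditional basis. The following are
equivalent:\\[1ex]
{\bf (i)} For some symmetric dynamics, every unconstrained problem (\ref{SEB}) is
well-posed.\\[1ex]
{\bf (ii)} For some symmetric dynamics, every unconstrained problem (\ref{SEB})
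has exactly one solution.\\[1ex]
{\bf (iii)} $X$ does not contain $c_0$.
\end{Corollary}
{\bf Proof: } Clearly (i) implies (ii), and (ii) implies (iii) by
Theorem~\ref{obstruction}. A Banach lattice not containing $c_0$ is a projection
band in its bidual \cite[Theorem~1.c.4]{lt}, and so it is $1$-complemented there.
Thus (iii) implies (i) by Theorem~\ref{positive}. \h

The alternative left open in Theorem~\ref{obstruction} does occur.

\begin{Example}{\rm On $\ell_\infty$, let $H(x)=\sum_m2^{-m}x(m)^2$ and
$\rho_F(x)^2=\|x\|_\infty^2+H(x)$. This is a dual norm, so centers exist. The
parallelogram law for $H$ gives
\[
C_F\Big(\frac{x+y}2;Q\Big)^2\le\frac{C_F(x;Q)^2+C_F(y;Q)^2}{2}-\frac{H(x-y)}4,
\]
so centers are unique, although the space contains $c_0$.}
\end{Example}

\section{The Fermat--Torricelli Problem}

The standing assumption of this section is:

\emph{$X$ is a separable Banach space, and all problems are unconstrained.}

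\medskip
The usual companion of Sylvester's problem in location theory minimizes a sum of
distances in place of the largest one; see \cite{nh}. Given a bounded, finite or
countable family of points $a_j$ and weights $\lambda_j>0$ with
$\sum_j\lambda_j=1$, the \emph{Fermat--Torricelli problem} is:
\begin{equation}\label{FT}
\mbox{minimize }\sum_j\lambda_j\|x-a_j\|\ \mbox{ over }x\in X .
\end{equation}
We show that the hypothesis of Theorem~\ref{positive} is necessary once both
problems are required to have solutions. Related equivalences between
intersection properties and existence of centers are proved in \cite{dp}, under
the assumption that the optimal values do not change in a given superspace. No
such assumption is made here.

We use Simons' inequality \cite{sim}. Let $(h_n)$ be a uniformly bounded sequence
of real functions on a set $W$. Suppose that every $\sum_n\mu_nh_n$ with
$\mu_n\ge0$ and $\sum_n\mu_n=1$ attains its infimum on $W$. Then
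\begin{equation}\label{simons}
\inf_{x\in W}\liminf_nh_n(x)\le
\sup\Big\{\inf_Wh:\ h\in\operatorname{conv}\{h_n:n\ge1\}\Big\}.
\end{equation}

\begin{Theorem}\label{ft} The norm of a separable Banach space has the bounded
intersection property if and only if every bounded set has a Chebyshev center and
every problem (\ref{FT}) has a solution.
\end{Theorem}
{\bf Proof: } Suppose that the norm has the property. Centers exist by
Lemma~\ref{dominate}. To solve (\ref{FT}), apply (\ref{dom}) to a minimizing
sequence, a free ultrafilter, and $D=\{a_j\}$, and note that the series converges
uniformly on bounded sets.

Conversely, let the balls $a_i+r_i\B$, $i\in I$, have radii at most $R$, where
$R>0$, and let any finitely many of them have a common point. After a translation
one center is $0$. All centers then lie in $2R\B$, and all the balls lie in
$W=4R\B$. Put
\[
g_i(x)=\|x-a_i\|-r_i,\qquad g=\sup_ig_i .
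\]
For the bounded target $Q=\bigcup_i\big(a_i+(R-r_i)\B\big)$ one has
$C_{\B}(\cdot;Q)=g+R$. Hence $g$ attains its minimum. If the balls have no common
point, there is therefore $\theta>0$ with $g>\theta$ on $X$.

Let $(z_n)$ be dense in $W$, and put
$P_n=\operatorname{conv}\{z_1,\ldots,z_n\}$. By compactness there is a finite set
$J\subset I$ with $\max_{i\in J}g_i>\theta$ on $P_n$. The open convex set
\[
\{v\in\R^J:\mbox{there is }x\in P_n\mbox{ with }v_i>g_i(x)-\theta
\mbox{ for all }i\in J\}
\]
misses the origin and is stable under increasing the coordinates. Separating it
from the origin gives a convex combination $h_n$ of the functions $g_i$,
$i\in J$, with $h_n\ge\theta$ on $P_n$. The functions $h_n$ are $1$-Lipschitz and
uniformly bounded on $W$. By density, $\liminf_nh_n\ge\theta$ on $W$.

Each infinite convex combination of the $h_n$ differs by a constant from the
objective of a problem (\ref{FT}) with points in $2R\B$. That problem has a
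solution. The solution lies in $W$, because the objective is at most $2R$ at the
origin and exceeds $2R$ outside $W$. So (\ref{simons}) applies, and its left side
is at least $\theta$.

A finite convex combination of the $h_n$ involves only finitely many $g_i$. It is
nonpositive at a common point of the corresponding balls, and this point belongs
to $W$. The right side of (\ref{simons}) is thus at most $0$, a contradiction. \h

\begin{Corollary}\label{both} For a separable Banach space $X$ the following are
equivalent:\\[1ex]
{\bf (i)} Some equivalent norm has the bounded intersection property.\\[1ex]
{\bf (ii)} In some equivalent norm, all unconstrained problems (\ref{SEB}) and
all problems (\ref{FT}) have solutions.\\[1ex]
{\bf (iii)} In some equivalent norm, all unconstrained problems (\ref{SEB}) are
well-posed, and so are all problems (\ref{FT}) whose points do not lie on a line.
\end{Corollary}
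{\bf Proof: } Statements (i) and (ii) are equivalent by Theorem~\ref{ft}. If the
points in (\ref{FT}) lie on a line, the problem has a solution in any norm,
because the Hahn--Banach theorem gives a nonexpansive affine projection onto that
line. Hence (iii) implies (ii).

Assume (i), and renorm $X$ by the dynamics $G$ of Theorem~\ref{positive}. Only
(\ref{FT}) remains to be considered. It has a solution $\ox$ by
Theorem~\ref{ft}. Let $(x_n)$ be a minimizing sequence, fix $j$ with
$u=a_j-\ox\ne0$, and put $v_n=a_j-x_n$. Comparing the values at $\ox$, $x_n$ and
their midpoint gives
\[
\|u\|+\|v_n\|-\|u+v_n\|\to0 .
\]
When $v_n\ne0$, this expression is at least
\[
\min\{\|u\|,\|v_n\|\}\Big(2-\Big\|\frac{u}{\|u\|}+\frac{v_n}{\|v_n\|}\Big\|\Big).
\]
The norm is locally uniformly rotund: take a constant sequence $(a_k)$ in
(\ref{flat}) and recall that $X$ does not contain $c_0$. So
$v_n/\|v_n\|\to u/\|u\|$ along every subsequence on which $\|v_n\|$ is bounded
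away from $0$. It follows that the distance from $x_n-\ox=u-v_n$ to the line
$\R u$ tends to $0$. If the points $a_j$ do not lie on a line, this holds for two
linearly independent vectors $u$, and therefore $x_n\to\ox$. \h

\section{Conclusions}

In a separable Banach space, a generic choice of the ball makes the smallest
enclosing ball unique whenever it exists. A minimizing sequence can then fail to
converge to the center only along a copy of $c_0$. When such a copy is present,
no equivalent norm gives both existence and uniqueness for all targets. When the
norm has the bounded intersection property, an arbitrarily small change of the
ball makes every unconstrained problem well-posed.

The resulting classification is complete for equivalent norms on separable Banach
lattices, and for equivalent norms on all separable spaces if the
Fermat--Torricelli problem is included. Two questions are not settled here. We do
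not know whether every separable space without $c_0$ has an equivalent norm in
which all bounded sets have unique centers. We also do not know whether
Theorem~\ref{obstruction} remains true for nonsymmetric dynamics.

\end{document}
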